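\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Code}{\mathcal V}
\newcommand{\trace}{\operatorname{Trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Unitary space time codes with constant diversity product and polynomially growing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed $0<\delta<1/2$ and all large $n$, we prove that $\U_n(\C)$ contains a code with diversity product at least $\delta$ and at least $\exp\big(c_\delta\, n^{8/7}(\ln n)^{-4/7}\big)$ elements, where $c_\delta>0$. The Gilbert--Varshamov bound gives only $\exp(O(n))$ elements, and a linear programming bound shows that $\exp(O(n))$ cannot be exceeded for fixed $\delta>1/2$. When the rate tends to infinity and is $o\big(n^{1/7}(\ln n)^{-4/7}\big)$, our codes are asymptotically optimal for both the diversity product and the diversity sum. The construction is probabilistic: it modifies random reflections by matrices of small rank built from a division algebra.
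\end{abstract}

\section{Introduction}

In differential modulation with $n$ transmit antennas \cite{HS}, the signals form a finite subset $\Code$ of the unitary group $\U_n(\C)$. A code with $N$ elements carries $R=\frac1n\log_2N$ bits per channel use, and $R$ is called its rate. Its reliability at low and at high signal to noise ratio is governed by the diversity sum and the diversity product respectively:
\[
\Sigma\Code:=\frac1{2\sqrt n}\min_{x\ne y\in\Code}\|x-y\|,\qquad
\Pi\Code:=\frac12\min_{x\ne y\in\Code}|\det(x-y)|^{1/n}.
\]
We write $\|A\|^2=\trace(AA^*)$, and $\|A\|_\op$ for the operator norm. Let $A(n,\delta)$ be the largest cardinality of a code with $\Pi\Code\ge\delta$.

Good codes have been obtained from finite groups \cite{SHHS}, from parametric families \cite{LX}, from the Cayley transform \cite{HH} and from division algebras \cite{OH}. The upper bounds of \cite{HR,WPCT} concern the diversity sum and reach the product through the inequality $\Pi\Code\le\Sigma\Code$. Creignou and Diet \cite{CD} applied the linear programming method to $\Pi\Code$ itself, and found a large gap between their bounds for the two functions. This raises the question of how much rate a large diversity product really costs. A constant diversity sum is compatible with rates proportional to $n$ (see \cite{WPCT}). For a constant diversity product, the Gilbert--Varshamov bound provides only a bounded rate, however many antennas are used.

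We show that the rate can grow like a power of $n$. For $1\le R\le n^{1/7}$ we obtain codes with
\[
\Pi\Code\ \ge\ \frac12\exp\Big(-C\big(R^7(\ln n)^4/n\big)^{1/8}\Big),
\]
where $C$ is an absolute constant. Consequently, for fixed $\delta<1/2$, the order of $\ln A(n,\delta)$ is at least $n^{8/7}(\ln n)^{-4/7}$. The constant $1/2$ cannot be improved, since $\ln A(n,\delta)=O(n)$ for fixed $\delta>1/2$.

Random codes fail because singular differences form a hypersurface, and among many pairs some come very close to it. We start instead from random reflections whose differences all have a kernel of some dimension $k$. A further drop of rank is then very unlikely. It remains to perturb the codewords so that every difference becomes invertible on its kernel, although this kernel is a random subspace depending on the pair. We use a perturbation whose differences act on that subspace, after taking a Schur complement, through a nonzero scalar. Section 2 describes this method. Section 3 builds the perturbation, by means of an identity which expresses an alternating form through differences of matrices. The bounds are proved in Section 4 and compared with earlier ones in Section 5.

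\section{The perturbation method}

Codewords are indexed by $[N]=\{1,\dots,N\}$, with $N\ge2$. If $F$ is a function on $[N]$ and a pair $u\ne v$ is understood, we put $\Delta F=F(u)-F(v)$.

\begin{definition}\label{DEF}
Let $D>0$ and $0<\gamma\le1$. A scalar family with parameters $(N,g,m,D,\gamma)$ consists of Hermitian $g\times g$ matrices $G(u)$ and of $g\times m$ matrices $Y(u)$, $u\in[N]$, with $\|G(u)\|_\op\le1$ and $\|Y(u)\|_\op\le2$, such that for all $u\ne v$
\[
|\det\Delta G|\ge D,\qquad (\Delta Y)^*(\Delta G)^{-1}\Delta Y=\mu(u,v)\,I_m,
\]
where $\mu(u,v)$ is a real number with $|\mu(u,v)|\ge\gamma$.
\end{definition}

A scalar family yields a unitary code in every larger dimension. The factor $D$ is paid only once, however large $n$ is compared with $g$.

\begin{theorem}\label{METHOD}
Suppose that a scalar family with parameters $(N,g,m,D,\gamma)$ exists, with $m\ge7$, and let $n\ge g+m$. Then $\U_n(\C)$ contains a code of cardinality $N$ in which all pairs $x\ne y$ satisfy
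\begin{align}
|\det(x-y)|&\ge 10^{-(g+m)}\,D\,(\gamma/n)^{m/2}\,(2N^2)^{-8/m},\label{DET}\\
\Re\,\trace(xy^*)&\le 5(g+m)+C_0\sqrt{\ln N}.\label{TR}
\end{align}
Here $C_0$ is an absolute constant.
\end{theorem}

We need two facts about the Haar measure. The first is concentration \cite{MM}: there is an absolute $c>0$ such that every real function $F$ on $\U_b(\C)$ which is $\kappa$-Lipschitz for $\|\cdot\|$ satisfies
\begin{equation}\label{CONC}
\Pr(F\ge\E F+t)\le \exp(-c\,b\,t^2/\kappa^2)\qquad(t>0).
\end{equation}
The second is a classical computation with Wishart determinants.

\begin{lemma}\label{MOMENT}
Let $p,k\ge1$. Let $S$ be a $b\times p$ matrix whose columns are an orthonormal basis of a uniformly random subspace of $\C^b$, and let $\Gamma$ be a fixed orthogonal projection of rank at least $p+k$. Then
\[
\E\,\det(S^*\Gamma S)^{-k}\le\binom{b-k}{p}^{k}.
\]
\end{lemma}

\begin{proof}
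By monotonicity we may assume that $\Gamma$ has rank $p+k$. The determinant does not depend on the basis. Let $Z$ be a standard complex Gaussian $b\times p$ matrix, and obtain $S$ from $Z$ by the Gram--Schmidt process. Then
\[
\det(Z^*\Gamma Z)=\det(S^*\Gamma S)\det(Z^*Z),
\]
and the two factors on the right are independent. The Gram determinant of $p$ standard Gaussian vectors in $\C^r$ is a product of independent Gamma variables with shapes $r,r-1,\dots,r-p+1$. A Gamma variable with shape $s>k$ has $(-k)$-th moment $1/((s-1)\cdots(s-k))$. Using this with $r=p+k$ and $r=b$, we get
\[
\E\,\det(S^*\Gamma S)^{-k}
=\prod_{j=0}^{p-1}\prod_{i=1}^{k}\frac{b-j-i}{p+k-j-i}
\le\prod_{j=0}^{p-1}\Big(\frac{b-k-j}{p-j}\Big)^{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{METHOD}]
Put $b=n-g$. Let $k$ be the one of $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor-1$ which has the parity of $b$, and write $b=2a+k$. Then $m/4\le k\le m/2$ and $a\ge1$. Let $J:\C^b\to\C^m$ keep the first $m$ coordinates.

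\smallskip
\emph{The random projections.} Choose independent uniformly random orthogonal projections $P(u)=S_uS_u^*$ of rank $a$ in $\C^b$, where $S_u$ has $a$ orthonormal columns. For $u\ne v$ the ranges of $P(u)$ and $P(v)$ almost surely span a space of dimension $2a$. Its orthogonal complement is a uniformly random subspace of dimension $k$. Let the columns of the $b\times k$ matrix $W$ be an orthonormal basis of this complement, and put
\[
\xi=\det\big(S_u^*(I-P(v))S_u\big),\qquad \eta=\det(W^*J^*JW).
\]
The number $\xi$ is the Gram determinant of the columns of $(S_u\ S_v)$, so both numbers are symmetric in $u,v$. Lemma \ref{MOMENT} gives
\[
\E\,\xi^{-k}\le\binom{2a}{a}^k\le2^{nk},\qquad \E\,\eta^{-k}\le n^{k^2}.
\]
By Markov's inequality, each of the inequalities
\begin{equation}\label{XIETA}
\xi\ge2^{-n}(2N^2)^{-1/k},\qquad \eta\ge n^{-k}(2N^2)^{-1/k}
\end{equation}
fails with probability at most $1/(2N^2)$.

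For fixed projections $P,P'$ of rank $a$, the function $U\mapsto\trace(UPU^*P')$ on $\U_b(\C)$ is $2\sqrt b$-Lipschitz and has mean $a^2/b\le a/2$. By \eqref{CONC}, for a suitable absolute $C_0$ the inequality
\begin{equation}\label{PP}
4\trace(P(u)P(v))\le2a+C_0\sqrt{\ln N}
\end{equation}
fails with probability at most $1/N^2$. There are fewer than $N^2/2$ unordered pairs. We can therefore fix the projections so that \eqref{XIETA} and \eqref{PP} hold for all of them.

\smallskip
\emph{The code.} Write $\C^n=\C^g\oplus\C^b$, extend $P(u)$ by zero on $\C^g$, and put
\[
Q(u)=\begin{pmatrix}G(u)&Y(u)J\\ J^*Y(u)^*&0\end{pmatrix}.
\]
This Hermitian matrix has operator norm at most $3$ and rank at most $g+m$. The Cayley transform $\mathcal C(X)=(I+iX)(I-iX)^{-1}$ maps Hermitian matrices to unitary matrices, and
\begin{equation}\label{CAYLEY}
\mathcal C(X)-\mathcal C(X')=2i\,(I-iX)^{-1}(X-X')(I-iX')^{-1}.
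\end{equation}
By compactness there is a real sequence $t\to\infty$ along which all the limits
\[
x(u)=\lim\mathcal C\big(Q(u)+tP(u)\big)
\]
exist. These limits are the codewords.

\smallskip
\emph{The determinants.} Let $M$ be Hermitian of rank $\rho$, and let $\det'M$ be the product of its nonzero eigenvalues. For a matrix $Z$ let $Z_{\ker M}$ denote its compression to $\ker M$. In an eigenbasis of $M$ one sees that
\begin{equation}\label{LIMIT}
\lim_{t\to\infty}t^{-\rho}\det(Z+tM)={\det}'M\cdot\det Z_{\ker M}.
\end{equation}
The compression of $Q(u)$ to $\ker P(u)$ has at most $g+m$ nonzero eigenvalues, all in $[-3,3]$. Hence
\begin{equation}\label{DENOM}
\lim t^{-a}\big|\det\big(I-iQ(u)-itP(u)\big)\big|\le10^{(g+m)/2}.
\end{equation}
On $\C^b$ we have $\Delta P=(S_u\ S_v)\diag(I_a,-I_a)(S_u\ S_v)^*$. Thus $\Delta P$ has rank $2a$ and $|\det'\Delta P|=\xi$. Its kernel in $\C^n$ is the sum of $\C^g$ and the range of $W$. The compression of $\Delta Q$ to this kernel is
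\[
\begin{pmatrix}\Delta G&(\Delta Y)JW\\ W^*J^*(\Delta Y)^*&0\end{pmatrix}.
\]
By Definition \ref{DEF}, the Schur complement of $\Delta G$ in this matrix is $-\mu(u,v)\,W^*J^*JW$. So \eqref{LIMIT} gives
\begin{equation}\label{NUMER}
\lim t^{-2a}|\det(\Delta Q+t\Delta P)|=\xi\,\eta\,|\det\Delta G|\,|\mu(u,v)|^k .
\end{equation}
Combining \eqref{CAYLEY}, \eqref{DENOM}, \eqref{NUMER} and then \eqref{XIETA}, we obtain
\begin{align*}
|\det(x(u)-x(v))|&\ge2^n\,10^{-(g+m)}\,\xi\,\eta\,D\,\gamma^k\\
&\ge10^{-(g+m)}\,D\,(\gamma/n)^k(2N^2)^{-2/k}.
\end{align*}
This implies \eqref{DET}, and shows that the codewords are distinct.

\smallskip
\emph{The traces.} The matrix $\mathcal C(tP(u))$ tends to the reflection $I-2P(u)$. By \eqref{CAYLEY}, $x(u)$ differs from this reflection by a matrix of rank at most $g+m$. Hence $x(u)x(v)^*$ differs from $(I-2P(u))(I-2P(v))$ by a matrix of rank at most $2(g+m)$ and operator norm at most $2$. It follows that
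\[
\Re\,\trace(x(u)x(v)^*)\le4(g+m)+n-4a+4\trace(P(u)P(v)).
\]
Now \eqref{PP} and $n-2a=g+k$ give \eqref{TR}.
\end{proof}

\section{The construction of scalar families}

\begin{proposition}\label{FAMILY}
Let $N\ge2$ and $\ell\ge1$ be integers, and put $\nu=\lceil(\log_2N)/\ell\rceil$. Suppose that $m\ge3$ and $f/2$ are powers of $3$, and that $f\ge4\ell^3$. Then there is a scalar family with parameters $(N,g,m,D,\gamma)$, where
\[
g=4fm,\qquad D=(4fm^2)^{-g}N^{-4/m},\qquad \gamma=f^{-1}(8\ell^2+\nu)^{-4\nu}.
\]
\end{proposition}

We keep these hypotheses throughout the section. The proof uses two lemmas. The first is a version of the known codes from cyclic division algebras \cite{SRS}, with an inert prime as in \cite{KR} and several conjugate blocks as in \cite{LU}. We include the argument because we need its dependence on $f$ and $m$.

\begin{lemma}\label{ALGEBRA}
There are maps $h_1,\dots,h_f$ from $[N]$ to the complex $m\times m$ matrices of operator norm at most $1$ such that, for all $u\ne v$,
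\[
\prod_{i=1}^f|\det\Delta h_i|\ge(4fm^2)^{-fm}N^{-1/m}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive root of unity of order $3fm/2$, which is a power of $3$. The field $\Q(\zeta)$ has degree $fm$ and ring of integers $\mathcal O=\Z[\zeta]$. Since $2$ is a primitive root modulo every power of $3$, the Galois group is cyclic and $\mathcal O/2\mathcal O$ is a field. Let $\sigma$ be an automorphism of order $m$. Its fixed field $F$ has degree $f$.

For $z\in\mathcal O$ put $\Theta(z)=\diag(z,\sigma z,\dots,\sigma^{m-1}z)$. Let $T$ be the $m\times m$ matrix with entries $1$ just above the diagonal, $2$ in the lower left corner, and $0$ elsewhere. Then $T^m=2I$ and $T\Theta(z)T^{-1}=\Theta(\sigma z)$. For $\mathbf z=(z_0,\dots,z_{m-1})\in\mathcal O^m$ define
\[
M(\mathbf z)=\sum_{j=0}^{m-1}\Theta(z_j)T^j .
\]
This map is additive. Applying $\sigma$ to the entries of $M(\mathbf z)$ conjugates it by $T$, so $\det M(\mathbf z)$ is an algebraic integer of $F$.

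We check that this determinant is nonzero for $\mathbf z\ne0$. After dividing $\mathbf z$ by a power of $2$, there is a least index $r$ with $z_r\notin2\mathcal O$. Then
\[
M(\mathbf z)T^{-r}=\sum_{j\ge r}\Theta(z_j)T^{j-r}+\sum_{j<r}\Theta(z_j/2)T^{m+j-r}.
\]
Modulo $2$ the matrix $T$ is strictly upper triangular. The right side is therefore triangular modulo $2$, with the invertible diagonal $\Theta(z_r)$.

Let $\tau_1,\dots,\tau_f$ be embeddings of $\Q(\zeta)$ in $\C$ which extend the $f$ embeddings of $F$. For $\mathbf z\ne0$ we have
\[
\prod_{i=1}^f|\det\tau_iM(\mathbf z)|=|\mathrm{Norm}_{F/\Q}\det M(\mathbf z)|\ge1.
\]
Put $q=\lceil N^{1/(fm^2)}\rceil\le2N^{1/(fm^2)}$. Choose $N$ distinct tuples $\mathbf z(u)$ whose $fm^2$ coordinates in the power basis of $\mathcal O$ lie in $\{0,\dots,q-1\}$. Every conjugate of $z_j(u)$ has modulus at most $fmq$, and $\|T^j\|_\op\le2$ for $0\le j<m$. So the matrices
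\[
h_i(u)=\tau_iM(\mathbf z(u))/(2fm^2q)
\]
have operator norm at most $1$. They satisfy $\prod_i|\det\Delta h_i|\ge(2fm^2q)^{-fm}$, which gives the claim.
\end{proof}

The second lemma provides an alternating form which stays away from zero on all pairs. Its first step compares two words through random fingerprints of their prefixes. This idea comes from the study of the greater-than function in communication complexity \cite{NISAN}; see also \cite{ALSV} on approximate rank.

\begin{lemma}\label{FORM}
There are maps $\alpha,\beta:[N]\to[-1,1]^f$ such that
\[
\omega(u,v):=\alpha(u)\cdot\beta(v)-\alpha(v)\cdot\beta(u)
\]
satisfies $|\omega(u,v)|\ge(8\ell^2+\nu)^{-4\nu}$ for all $u\ne v$.
\end{lemma}

\begin{proof}
Put $s=4\ell^2$. To each binary word $w$ of length less than $\ell$, including the empty word, attach an independent uniform vector $\psi(w)\in\{-1,1\}^s$. For $w\in\{0,1\}^\ell$ let $w_{<j}$ be its prefix of length $j-1$, and define two vectors of $\Z^{4\ell^3}$ by
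\[
\alpha^0(w)=\big(w_j\,\psi(w_{<j})\big)_{1\le j\le\ell},\qquad
\beta^0(w)=\big(\psi(w_{<j})\big)_{1\le j\le\ell}.
\]
The corresponding form is
\[
\omega^0(w,w')=\sum_{j=1}^{\ell}(w_j-w'_j)\;\psi(w_{<j})\cdot\psi(w'_{<j}).
\]
Let $w\ne w'$ first differ at position $r$. The terms with $j<r$ vanish, and the term $j=r$ equals $\pm s$. The prefixes occurring in the terms with $j>r$ are all distinct, so these terms add up to a sum of at most $\ell s$ independent uniform signs. By Hoeffding's inequality, this sum has modulus at least $s$ with probability at most $2e^{-s/(2\ell)}=2e^{-2\ell}$. There are fewer than $4^\ell/2$ unordered pairs, and $4<e^2$. We can thus fix $\psi$ so that
\begin{equation}\label{SMALL}
0<|\omega^0(w,w')|<8\ell^2\qquad\text{for all }w\ne w'.
\end{equation}

For $1\le i\le\nu$ let $p_i$ be the $(8\ell^2+i)$-th prime. The $j$-th prime is at most $j^2$ for $j\ge2$, so $8\ell^2<p_i\le(8\ell^2+\nu)^2$. Put $K=p_1\cdots p_\nu$. Label the elements $u\in[N]$ by distinct tuples $(u^1,\dots,u^\nu)$ of words in $\{0,1\}^\ell$. By the Chinese remainder theorem there are integer vectors $\tilde\alpha(u),\tilde\beta(u)$, with entries in $[0,K)$, such that
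\[
\tilde\alpha(u)\equiv\alpha^0(u^i),\qquad\tilde\beta(u)\equiv\beta^0(u^i)\pmod{p_i}
\]
for every $i$. Take $\alpha=\tilde\alpha/K$ and $\beta=\tilde\beta/K$, padded with zeros to length $f$. If $u\ne v$, then $u^i\ne v^i$ for some $i$. The integer $K^2\omega(u,v)$ is congruent to $\omega^0(u^i,v^i)$ modulo $p_i$, and is therefore nonzero by \eqref{SMALL}. Hence $|\omega(u,v)|\ge K^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{FAMILY}]
The two lemmas are linked by the identity
\begin{equation}\label{KEY}
\Delta\alpha_i\;\Delta(\beta_ih_i)-\Delta\beta_i\;\Delta(\alpha_ih_i)
=\big(\alpha_i(u)\beta_i(v)-\alpha_i(v)\beta_i(u)\big)\,\Delta h_i .
\end{equation}
It is checked by comparing the coefficients of $h_i(u)$ and of $h_i(v)$ on both sides. Define functions on $[N]$ with values in block matrices by
\begin{gather*}
H=\diag(h_1,h_1,\dots,h_f,h_f),\\
A=\frac1{\sqrt{2f}}\big(\alpha_1I_m,\,-\beta_1I_m,\,\dots,\,\alpha_fI_m,\,-\beta_fI_m\big),\qquad
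B=\frac1{\sqrt{2f}}\begin{pmatrix}\beta_1h_1\\ \alpha_1h_1\\ \vdots\\ \beta_fh_f\\ \alpha_fh_f\end{pmatrix}.
\end{gather*}
All three have operator norm at most $1$. Multiplying \eqref{KEY} on the left by $(\Delta h_i)^{-1}$ and summing over $i$, we find
\[
\Delta A\,(\Delta H)^{-1}\Delta B=\frac{\omega(u,v)}{2f}\,I_m .
\]
Now put
\[
G=\begin{pmatrix}0&H\\H^*&0\end{pmatrix},\qquad Y=\begin{pmatrix}B\\A^*\end{pmatrix}.
\]
The matrix $G$ is Hermitian of size $4fm$, with $\|G\|_\op\le1$, and $\|Y\|_\op\le\sqrt2$. Moreover $|\det\Delta G|=\prod_i|\det\Delta h_i|^4$, and
\[
(\Delta Y)^*(\Delta G)^{-1}\Delta Y
=\Delta A(\Delta H)^{-1}\Delta B+\big(\Delta A(\Delta H)^{-1}\Delta B\big)^*
=\frac{\omega(u,v)}{f}\,I_m .
\]
Lemmas \ref{ALGEBRA} and \ref{FORM} give the stated values of $D$ and $\gamma$.
\end{proof}

\section{Bounds at polynomial rates}

Theorem \ref{MAIN} is our main result. Theorem \ref{UPPER} is a linear programming bound which shows that its constant $1/2$ is the right one.

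\begin{theorem}\label{MAIN}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $N$ be an integer such that $R=\frac1n\log_2N$ satisfies $1\le R\le n^{1/7}$, and put
\[
\varepsilon=\Big(\frac{R^7(\ln n)^4}{n}\Big)^{1/8}.
\]
Then there is a code $\Code\subset\U_n(\C)$ of cardinality $N$ with
\[
\Pi\Code\ge\frac12\,e^{-C\varepsilon}\qquad\text{and}\qquad(\Sigma\Code)^2\ge\frac12-C\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{UPPER}
For all $n\ge1$ and $1/2<\delta\le1$,
\[
A(n,\delta)\le15\Big(\frac{4\delta^2}{4\delta^2-1}\Big)^{2n}.
\]
In particular every code of rate $R$ has $\Pi\Code\le\frac12+4\cdot2^{-R/2}$.
\end{theorem}

\begin{corollary}\label{COR}
\begin{enumerate}
\item There is an absolute $c>0$ such that, for every fixed $0<\delta<1/2$ and all sufficiently large $n$,
\[
\ln A(n,\delta)\ge c\,\Big(n\ln\frac1{2\delta}\Big)^{8/7}(\ln n)^{-4/7}.
\]
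\item Suppose that $n\to\infty$, $R\to\infty$ and $R=o\big(n^{1/7}(\ln n)^{-4/7}\big)$. Among codes of rate $R$ in $\U_n(\C)$, the largest diversity product tends to $1/2$ and the largest diversity sum tends to $1/\sqrt2$. One sequence of codes attains both limits.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Put $L=\log_2N$ and $\Lambda=n\varepsilon=L^{7/8}(\ln n)^{1/2}$. By hypothesis $n\le L\le n^{8/7}$. All implied constants below are absolute.

Take $\ell=\lceil L^{1/4}\rceil$. Let $f$ be the least number of the form $2\cdot3^j$ with $f\ge4\ell^3$, and let $m$ be the least power of $3$ with $m\ge L^{1/8}(\ln n)^{-1/2}$. With the notation of Proposition \ref{FAMILY}, for large $n$ we have
\[
f=O(L^{3/4}),\qquad \nu=O(L^{3/4}),\qquad g+m=O\Big(\frac{\Lambda}{\ln n}\Big)=O\Big(\frac n{\sqrt{\ln n}}\Big).
\]
So there is an absolute $n_0$ such that $m\ge7$ and $g+m\le n$ whenever $n\ge n_0$. For these $n$ we apply Theorem \ref{METHOD} to the family of Proposition \ref{FAMILY}.

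The numbers $f,m,\ell,\nu$ are bounded by a fixed power of $n$. Therefore
\[
\ln(1/D)=O(g\ln n+L/m),\qquad \ln(n/\gamma)=O(\nu\ln n).
\]
By \eqref{DET}, distinct codewords satisfy
\[
-\ln|\det(x-y)|\le O\big(g\ln n+L/m+m\nu\ln n\big).
\]
Each of the three terms is $O(\Lambda)$, which gives the bound on $\Pi\Code$. By \eqref{TR}, we also have $\Re\,\trace(xy^*)\le O(\Lambda)$. Since $\|x-y\|^2=2n-2\Re\,\trace(xy^*)$, this gives the bound on $\Sigma\Code$.

Only finitely many admissible pairs $(n,N)$ have $n<n_0$. For them we take the matrices $e^{2\pi iu/N}I$, $u\in[N]$, and enlarge $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{UPPER}]
We use the positivity property on which \cite{CD} is based: every character $\chi$ of $\U_n(\C)$ satisfies $\sum_{x,y\in\Code}\chi(xy^{-1})\ge0$. Let $\chi_j$ be the character of the $j$-th symmetric power of $\C^n$. These characters are irreducible and distinct. For $0<r<1$ put
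\[
\Phi(U)=|\det(I-rU)|^{-2}=\sum_{j,j'\ge0}r^{j+j'}\chi_j(U)\overline{\chi_{j'}(U)} .
\]
Up to normalization, this is the function in the Chernoff bound of \cite{HS}. The series converges absolutely. Each product $\chi_j\overline{\chi_{j'}}$ is a character, and it contains the trivial character when $j=j'$. Hence a code with $N$ elements satisfies
\[
\sum_{x,y\in\Code}\Phi(xy^{-1})\ge\frac{N^2}{1-r^2}.
\]
Suppose that $\Pi\Code\ge\delta$, and take $r=1/(4\delta^2)\in[1/4,1)$. Since
\[
|1-re^{i\theta}|^2=(1-r)^2+r|1-e^{i\theta}|^2,
\]
we have $\Phi(xy^{-1})\le r^{-n}|\det(x-y)|^{-2}\le1$ for $x\ne y$. Therefore
\[
\frac{N^2}{1-r^2}\le N(1-r)^{-2n}+N^2,
\]
which gives $N\le(r^{-2}-1)(1-r)^{-2n}\le15(1-r)^{-2n}$.

For the last statement we may assume $\delta=\Pi\Code>1/2$. Then $1-r\le(15/N)^{1/(2n)}\le4\cdot2^{-R/2}$, and $\delta-\frac12\le\delta^2-\frac14\le1-r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
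For the first part put $\lambda=\ln\frac1{2\delta}$, and take $N=2^L$ with
\[
L=\big\lfloor(\lambda n/C)^{8/7}(\ln n)^{-4/7}\big\rfloor .
\]
For large $n$ we have $n\le L\le n^{8/7}$ and $C\varepsilon\le\lambda$. Theorem \ref{MAIN} then gives a code with $\Pi\Code\ge\delta$.

In the second part $\varepsilon\to0$, so Theorem \ref{MAIN} gives both lower bounds with the same codes. The upper bounds are Theorem \ref{UPPER} and the simplex bound $(\Sigma\Code)^2\le N/(2(N-1))$, which is the bound of degree one in \cite{CD}.
\end{proof}

\section{Comparison with previous bounds}

The Gilbert--Varshamov bound for $A(n,\delta)$ is the inverse of the Haar measure of the set $\{U:|\det(I-U)|<(2\delta)^n\}$. This set contains every matrix having an eigenvalue $e^{i\theta}$ with $|\theta|<\delta^n$. The Haar measure is invariant under multiplication by unit scalars, so the set has measure at least $\delta^n/\pi$. The bound therefore never exceeds $\pi\delta^{-n}$. A diagonal code, such as those of \cite{HS}, also has at most $\pi\delta^{-n}$ elements, because two of its $N$ matrices have first entries within $2\pi/N$ of each other. For fixed $\delta<1/2$, Corollary \ref{COR} multiplies the logarithm of these cardinalities by a factor of at least $n^{1/7-o(1)}$.

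Codes from division algebras have a very good dependence on $N$, as the factor $N^{-1/m}$ in Lemma \ref{ALGEBRA} shows. However, normalizing the matrices costs a power of the degree in every dimension, so the diversity product guaranteed in this way tends to zero as the degree grows. In our codes this cost is paid in only $g$ of the $n$ dimensions.

The analytic bounds of \cite{CD} for the diversity product require $(\Pi\Code)^2>\frac12-\frac1{4n}$, and so do not apply below $1/\sqrt2$ in the limit. In the range of the second part of Corollary \ref{COR}, the gap between the two diversity functions is now determined: the optimal values have ratio tending to $\sqrt2$. In that range any bound obtained from $\Pi\Code\le\Sigma\Code$ loses at least this factor in the limit.

\section{Conclusions}

Every diversity product below $1/2$ is compatible with a rate growing like a power of the number of antennas, while a fixed diversity product above $1/2$ forces a bounded rate. Our construction is probabilistic and its constants are large, so it does not compete with known codes in small dimensions.

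We have not determined the order of $\ln A(n,\delta)$ for $\delta<1/2$. Comparing volumes of Euclidean balls gives $\ln A(n,\delta)\le2n^2\ln(1+1/\delta)$, and we have no reason to believe that the exponent $8/7$ is optimal. Whether a constant diversity product allows rates proportional to $n$ remains open.

\end{document}
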